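# Size and Stability of the Pareto Set for Gaussian Multicriteria Quadratic Problems of Boolean Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unconstrained Boolean problem with a fixed number $m\ge2$ of quadratic criteria, given by the cuts of a complete graph on $n$ vertices with independent standard Gaussian weights. Its Pareto set has $n^{3(m-1)/2+o(1)}$ elements, both in expectation and with probability tending to one. For the stability radius $\rho$ in arbitrary Hölder's norms $l_p,l_q$, the best constant $K$ in the inequality $\mathbf P(\rho\le t)\le Kt$, $t>0$, is $n^{3(m-1)/2+\theta(p)+o(1)}$, where $\theta(p)=\max\{1-1/p,\,3/2-2/p\}$.

**Keywords:** Boolean programming, quadratic problem, Pareto set, stability radius, Hölder's norms, random instances

## 1 Introduction

The stability radius of a multicriteria problem measures how far its data can be perturbed before a new efficient solution appears. Emelichev and Nikulin [1] bounded this radius for quadratic Boolean problems. Related bounds are known for linear criteria [2] and for the maximum cut problem, where computing the radius is intractable [3]. These bounds are extrema over efficient and inefficient solutions. They leave open how large the Pareto set usually is, and how accurate the data must be.

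Random quadratic and cut instances are standard test problems [4, 5]. After linearization, and truncation of the Gaussian weights, the smoothed analysis of [6–8] bounds their expected number of efficient solutions by $n^{4(m-1)+o(1)}$. A lower bound of order $n^{m-1}$ is known for unconstrained linear criteria [9]. For a single criterion, Friedlander [10] found a sharp tail estimate for the $l_\infty$ stability radius by translating optimality cones.

In this paper we determine both the exponent of the size of the Pareto set and the tail exponent of the stability radius, for Gaussian quadratic problems with any fixed $m\ge2$. Theorems 1 and 2 give the size $n^{3(m-1)/2+o(1)}$. Theorem 3 treats all Hölder's norms. To our knowledge, neither exponent was known even for two criteria.

Each criterion is a Sherrington–Kirkpatrick Hamiltonian. We borrow from physics the ideas that an optimum has few small local fields [11] and has cheap rearrangements of all sizes [12]. The versions that we need are proved below.

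## 2 Problem formulation and basic definitions

Fix $m\ge2$ and put $d=m-1$. A *weight matrix* is a symmetric matrix with zero diagonal, identified with the vector of its entries above the diagonal. Standard Gaussian measure is denoted by $\gamma$. Let $J^1,\dots,J^m$ be independent standard Gaussian $n\times n$ weight matrices. We consider the criteria
$$f_k(x)=x^TA_kx=\sum_{i<j}J^k_{ij}(x_i-x_j)^2\to\min_{x\in X},\qquad X=\{x\in\{0,1\}^n:\ x_n=0\},$$
where $A_k$ is the Laplacian of $J^k$. Every quadratic function of $n-1$ Boolean variables that vanishes at zero can be written uniquely in this form.

A solution is *efficient* if no other solution is at least as good in all criteria and better in one. The efficient solutions form the *Pareto set* $P(A)$. As in [1], $\|A'\|_{pq}$ is the $l_q$ norm of the vector of entrywise norms $\|A'_k\|_p$, and the *stability radius* is
$$\rho_m(p,q)=\inf\{\|A'\|_{pq}:\ A'\in\mathbf R^{n\times n\times m},\ P(A+A')\not\subseteq P(A)\}.$$
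With $\tilde x=xx^T$, Hölder's inequality gives, for $x\ne y$,
$$|x^TA'_kx-y^TA'_ky|\le\|A'_k\|_p\,\|\tilde x-\tilde y\|_1^{1-1/p},\tag{1}$$
and equality is attainable.

Put $\sigma_i=1-2x_i$ and $H_k(x)=\frac12\sum_{i<j}J^k_{ij}\sigma_i\sigma_j$. Since $f_k(x)=H_k(0)-H_k(x)$, we maximize $H=(H_1,\dots,H_m)$. For a unit vector $\omega$, let $M_\omega=\max_x\langle\omega,H(x)\rangle$.

For a weight matrix $J$ and a vertex set $S$, denote
$$g(S)=\sum_{i\in S,\,j\notin S}J_{ij},\quad h_i=g(\{i\}),\quad h(S)=\sum_{i\in S}h_i,\quad J(S)=\sum_{i,j\in S}J_{ij}.$$
Thus $g(S)=h(S)-J(S)$. We call $h_i$ the *field* of $i$ and put $V(t)=\{i:h_i\le t\}$. An index on $g$ or $h$, as in $g^k$ or $g_v$, indicates the matrix used. Further, $J_S$ is a principal submatrix, $\|J\|$ is the operator norm, $\mathbf 1$ is the weight matrix of ones, and $e(S)=|S|(n-|S|)$.

Cuts are indexed by nonempty sets $S$ with $|S|\le n/2$, one from each complementary pair. A *scale* is a power of two $s<n$. A set has scale $s$ if $s/2<|S|\le s$.

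*Switching at $x$* replaces each $J^k_{ij}$ by $\sigma_i\sigma_jJ^k_{ij}$. It preserves $\gamma$ and turns $x$ into the solution $0$. The differences $H_k(x)-H_k(y)$ then become the numbers $g^k(S)$. Hence the expected number of solutions whose switched data lie in a set $\mathcal A$ is $2^{n-1}\gamma(\mathcal A)$.

Throughout, $n$ is large, $\ell=\ln n$ and $\nu=\ln\ell$. The positive constants $c,C$ depend only on $m$ and may change from line to line. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

We use four standard facts [13, 14].

- A $\Lambda$-Lipschitz function of a standard Gaussian vector falls $t$ below its mean with probability at most $e^{-t^2/2\Lambda^2}$.
- A Gaussian $r\times r$ weight matrix satisfies $\mathbf P(\|J\|>t\sqrt r)\le e^{-ct^2r}$ for $t\ge C$.
- Conditioning $\gamma$ on a coordinatewise increasing set does not raise the mean of a decreasing function (Harris).
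- Marginals of log-concave functions are log-concave (Prékopa).

## 3 Auxiliary statements

Let $c_0>0$ be a small constant. Call a set *$t$-rich* if it contains a set $T$ with $|T|\le t$ and $J(T)\ge c_0t^{3/2}$. Call $J$ *regular* if

(a) $\|J\|\le C\sqrt n$, and $\|J_S\|\le\ell\sqrt{|S|}$ for all $S$, so that $|J(S)|\le\ell|S|^{3/2}$;

(b) for every integer $t\ge2$, every set of at least $\ell^2t$ vertices is $t$-rich.

**Lemma 1** *Except with negligible probability, for all unit $\omega$ every switching of $\sum_k\omega_kJ^k$ is regular and $M_\omega\ge cn^{3/2}$. For a single Gaussian matrix, a given set of size $r\ge t\ge2$ fails to be $t$-rich with probability at most $e^{-cr^2/t}$. For a given $t$, condition (b) fails for some switching of that matrix with probability at most $e^{-c\ell^4t}$.*

**Proof.** Let $F(J)$ be the average of $\max_{T\subseteq W}J(T)$ over all $t$-subsets $W$ of the given set. Take $T$ to consist of half of $W$ and of the other vertices of $W$ with positive total weight to that half. This shows that $\mathbf EF\ge4c_0t^{3/2}$.

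A pair of vertices lies in $W$ with probability at most $(t/r)^2$, so $F$ is $Ct^2/r$-Lipschitz. Hence $F<2c_0t^{3/2}$ with probability at most $e^{-cr^2/t}$.

Union bounds over sets, signs and a $1/n$-net of directions give (a) and (b). Finally, take $r=t=n$ and choose the signs outside $T$ at random. This gives the bound on $M_\omega$. ∎

Condition (b) implies, for $t\ge1$,
$$g(T)\ge-t\max\{|T|,t^2\}\ \text{ for all }T\quad\Longrightarrow\quad|V(t)|\le C\ell^2t^2.\tag{2}$$
Indeed, if $V(t)$ were $t'$-rich with $t'=\lceil Ct^2\rceil$, it would contain a set with $g(T)\le tt'-c_0t'^{3/2}<-tt'$.

Given thresholds $b_S\in[-\infty,\infty)$, put
$$K_b=\{J:\ g(S)\ge b_S\text{ for all }S\},\qquad\mu_b=\gamma(\,\cdot\mid K_b).$$
The function $\ln\gamma(K_b)$ is concave by Prékopa's theorem. It is continuously differentiable in the finite thresholds, since no two cuts are proportional. Define the *rates*
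$$\lambda_S(b)=-\partial\ln\gamma(K_b)/\partial b_S\ge0,$$
with $\lambda_S(b)=0$ if $b_S=-\infty$. For every real vector $\beta$, concavity gives
$$\gamma(K_{b+\beta})\le\gamma(K_b)\exp\Big(-\sum_S\lambda_S(b)\beta_S\Big).\tag{3}$$
Differentiating $\gamma(K_b+t\mathbf 1)$, which is the translation used in [10], we get
$$\sum_S\lambda_S(b)e(S)=\int\langle\mathbf 1,J\rangle\,d\mu_b.\tag{4}$$

We write $\lambda_S=\lambda_S(0)$. This number depends only on $|S|$. Note that $\gamma(K_0)=2^{1-n}$, and that $\mu_0$ is the law of a Gaussian matrix switched at its optimum.

For a vertex set $U$, let $v_U$ be the weight matrix with entries $(1_U(i)+1_U(j))/n$, and let $v_i=v_{\{i\}}$. Direct computation gives
$$\tfrac12|S\cap U|\le g_{v_U}(S)\le\min\{2|S|,|U|\},\qquad\sum_ig_{v_i}(S)\le2|S|.\tag{5}$$
For real $t$, the translation $J\mapsto J+tv_U$ multiplies the Gaussian density by at least
$$\exp\big(-(t\,h(U)+t^2|U|)/n\big).\tag{6}$$

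## 4 Upper bound on the size of the Pareto set

Given an efficient solution, switch at it. A set $S$ of scale $s$ is *light* if $g^k(S)\le2s^{3/2}$ for all $k$.

**Lemma 2** *Except with negligible probability, no efficient solution has $\ell^{13}$ or more disjoint light sets of the same scale.*

**Proof.** Assume regularity and suppose that such sets exist. Form from them $R=\lceil\ell^{11}\rceil$ groups of $r=\lceil C\ell\rceil$ sets each. Round each vector $(h_i^1,\dots,h_i^m)$ up to $\hat h_i\in\mathbf Z^m$. Then $|\hat h_i|\le Cn$, and each of our sets satisfies $\hat h(S)\le3\ell s^{3/2}$ coordinatewise.

The sets, the signs on them and the vectors $\hat h_i$ can be chosen in at most $\exp(C\ell^{13}s)$ ways. Fix one choice and regard the switched weights as independent Gaussians.

For a group $\Gamma=S_1\cup\dots\cup S_r$, let $\mathcal F_\Gamma$ consist of the sets $T\subseteq\Gamma$ with $\hat h(T)\le3r\ell s^{3/2}$ coordinatewise. It contains $\Gamma$. We claim that a standard Gaussian vector $z$ satisfies
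$$\mathbf E\max_{T\in\mathcal F_\Gamma}z(T)\ge cs,\qquad\text{where }z(T)=\sum_{i\in T}z_i.\tag{7}$$

Write $z_i=\xi_a\eta_i|z_i|$ for $i\in S_a$, with independent uniform signs $\xi_a,\eta_i$. The $r$ integer vectors $u_a=\sum_{i\in S_a}\eta_i\hat h_i$ have fewer than $2^r$ distinct subset sums. As in partial colouring [15], we obtain a nonzero $\epsilon\in\{0,\pm1\}^r$, depending only on $\eta$, with $\sum\epsilon_au_a=0$.

Let $T_\pm=\bigcup_a\{i\in S_a:\epsilon_a\eta_i=\pm1\}$. Both sets have $\hat h(T_\pm)=\frac12\sum_{\epsilon_a\ne0}\hat h(S_a)$, so they belong to $\mathcal F_\Gamma$. Moreover,
$$\mathbf E|z(T_+)-z(T_-)|=\mathbf E\Big|\sum_a\epsilon_a\xi_a\sum_{i\in S_a}|z_i|\Big|\ge cs.$$
Since $z$ is symmetric, (7) follows.

Let $J_\circ^k$ be $J^k$ with the weights inside each group set to zero. For a collection $W$ of $w=2\lceil\ell^6\rceil$ groups, let $F_W$ be the maximum of $\min_kJ_\circ^k(T)$ over all unions $T=\bigcup_{\Gamma\in W}T_\Gamma$ with $T_\Gamma\in\mathcal F_\Gamma$.

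To estimate $\mathbf EF_W$, take half of these groups whole. In each remaining group choose the $T_\Gamma$ of largest weight to that half in the matrix $\bar J=\frac1m\sum_kJ_\circ^k$. By (7), $\mathbf E\bar J(T)\ge c(ws)^{3/2}$. The matrices $J_\circ^k-\bar J$ are independent of $T$, so the minimum over $k$ costs at most $Cwrs$ in expectation. Hence $\mathbf EF_W\ge c(ws)^{3/2}$.

The average of $F_W$ over $W$ is $Cw^2rs/R$-Lipschitz. It falls below half of its mean with probability at most
$$\exp(-csR^2/wr^2)\le\exp(-c\ell^{14}s).$$
This survives the union bound. Therefore some union $T$ satisfies, for all $k$,
$$g^k(T)\le w\big(3r\ell s^{3/2}+\ell(rs)^{3/2}\big)-c(ws)^{3/2}<0,$$
which contradicts efficiency. ∎

**Lemma 3** *Except with negligible probability, for each efficient $x$ there is a unit vector $\omega\ge0$ with $\langle\omega,H(x)\rangle\ge M_\omega-\ell^4\sqrt n$.*

**Proof.** Add one independent vector with law $N(0,\frac n8I_m)$ to all points $H(x)$. This does not affect the statement, and the shift exceeds $\ell\sqrt n$ with negligible probability. Each coordinate process now has covariance $\langle\sigma,\sigma'\rangle^2/8$, so all its correlations lie in $[0,1]$.

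Fix a unit vector $\omega$. Let $Y_0,\dots,Y_d$ be the coordinates of $H$ in an orthonormal basis starting with $\omega$. For $0<\tau\le1$, let $x_\tau$ maximize $G_\tau=Y_0-\tau\sum_{l\ge1}|Y_l|$, and put $t=\ell^2\sqrt n/\tau$.

Consider the event that $x_\tau=x$, $Y_l(x)\ge t$ and $Y_0(x)\ge cn^{3/2}$. From each pair $(Y_0(y),Y_l(y))$ subtract $(\tau t,t)$ times the correlation of $x$ and $y$. This preserves $G_\tau(x)$ and increases no $G_\tau(y)$. It multiplies the Gaussian density by at least $e^{c\ell^2}$. Sum over $x$, and treat $-Y_l$ in the same way. Except with negligible probability, $Y_0(x_\tau)\ge cn^{3/2}$ then implies $\tau|Y_l(x_\tau)|\le\ell^2\sqrt n$ for all $l\ge1$.

Start from a power of two $\tau$ close to $n^{-2}$ and double it until $\tau=1$. By induction, each doubling lowers $\max G_\tau$ by at most $d\ell^2\sqrt n$. Hence some $H(x)$ lies within $D=C\ell^3\sqrt n$ of $M_\omega\omega$. A net extends this to all $\omega$.

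The convex hull $\mathcal H$ of the points $H(x)$ lies between the centred balls of radii $cn^{3/2}$ and $Cn^{3/2}$. Therefore $M_\omega\omega\in(1+CDn^{-3/2})\mathcal H$. It follows that every boundary point of $\mathcal H$ is within $CD$ of some $H(y)$.

If $x$ is efficient, the orthant $H(x)+2CD(1,\dots,1)+\mathbf R^m_+$ therefore misses $\mathcal H$. A separating hyperplane gives the required $\omega$. ∎

For $u\in\mathbf R^m$, define the increasing set
$$\mathcal P(u)=\{(J^1,\dots,J^m):\ \forall S\ \exists k\quad g^k(S)\ge u_k\sqrt{|S|}\},$$
and put $\Psi(u)=2^{n-1}\gamma(\mathcal P(u))$. A scalar argument stands for a vector with equal coordinates. We write $\mathcal P=\mathcal P(0)$, so that $\Psi(0)=\mathbf E|P(A)|$.

Call $x$ *$\delta$-isolated* if $\max_k(H_k(x)-H_k(y))\ge\delta$ for all $y\ne x$. The projections of such points $H(x)$ along $(1,\dots,1)$ are $\delta$-separated. Hence their number is at most
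$$\big(1+C\max_x|H(x)|/\delta\big)^d.\tag{8}$$

**Lemma 4** *For $u\in[-n^{-3/2},1]^m$ we have $|\Psi(u)-\Psi(0)|\le\ell^C|u|\,\Psi(0)$.*

**Proof.** Call the data *good* if $0$ is efficient and the conclusions of Lemmas 1–3 hold. First we show that
$$\gamma(\mathcal P(u)\cap\{\text{not good}\})\le C\gamma(\mathcal P)/n.\tag{9}$$

Let $\mathcal P^\pm$ be the translate of $\mathcal P$ by $\pm2n^{-5/2}\mathbf 1$ in every criterion. Then $\mathcal P(u)\subseteq\mathcal P^-$ and $\mathcal P^+\subseteq\mathcal P$. We have $\gamma(\mathcal P)\ge2^{1-n}$, while $|\langle\mathbf 1,J^k\rangle|\le Cn^{3/2}$ outside a set of measure $e^{-10n}$. So a change of variables gives $\gamma(\mathcal P^\pm)=(1+O(1/n))\gamma(\mathcal P)$.

On $\mathcal P^+$ the solution $0$ is $n^{-3/2}$-isolated. The exceptional events of Lemmas 1–3 are invariant under switching. By (8) and the Cauchy–Schwarz inequality, they meet $\mathcal P^+$ in a negligible multiple of $2^{-n}$. This proves (9).

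By symmetry it remains to bound the derivative in $u_1$. For fixed $J^2,\dots,J^m$, the section of $\mathcal P(u)$ is a set $K_b$. Here $b_S=u_1\sqrt{|S|}$ if $g^k(S)<u_k\sqrt{|S|}$ for all $k\ge2$, and $b_S=-\infty$ otherwise. Thus
$$-\frac{\partial}{\partial u_1}\gamma(\mathcal P(u))=\mathbf E\Big[\gamma(K_b)\sum_S\lambda_S(b)\sqrt{|S|}\Big].\tag{10}$$

By (9), the sections with $\mu_b(\text{good})<1/2$ have total measure at most $C\gamma(\mathcal P)/n$. Since $\sqrt{|S|}\le2e(S)/n$, identity (4) and the Gaussian tail of $\langle\mathbf 1,J^1\rangle$ bound their contribution to (10) by $C\gamma(\mathcal P)$.

Consider any other section and a scale $s$. For each good $J^1$ we choose a set $U$ and a number $t>0$ such that $t|S\cap U|\ge2s^{3/2}$ for every light $S$ of scale $s$.

*Case 1:* $s\le n^{1/3}\ell^3$. Let $U$ be the union of a maximal disjoint family of such light sets, and let $t=2s^{3/2}$. By Lemma 2 and regularity, $|U|\le\ell^{13}s$ and $h^1(U)\le2\ell^{14}s^{3/2}$.

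*Case 2:* $s>n^{1/3}\ell^3$. Take $\omega$ from Lemma 3. All cuts of the matrix $\sum\omega_kJ^k$ are at least $-s^{3/2}$. For this matrix put $U=V(16\ell\sqrt s)$, and let $t=8\sqrt s$. By (2), $|U|\le C\ell^4s$. A light set has $h(S)\le2\ell s^{3/2}$ and $h(S\cap U)\ge-2\ell s^{3/2}$. Hence $|S\setminus U|\le s/4$ and $|S\cap U|\ge s/4$. Also $h^1(U)\le Cn\sqrt{|U|}$.

Let $\beta_S=s^{3/2}$ on scale $s$, and $\beta_S=0$ elsewhere. A set of scale $s$ that is not light already satisfies $g^1(S)\ge b_S+\beta_S$. So in both cases (5) gives $J^1+tv_U\in K_{b+\beta}$.

The factor (6) is at least $\exp(-\ell^Cs)$, and there are at most $\exp(\ell^Cs)$ possible sets $U$. Therefore $\gamma(K_{b+\beta})\ge\exp(-\ell^Cs)\gamma(K_b)$. By (3), the rates of scale $s$ sum to at most $\ell^C/\sqrt s$. Summing over the scales bounds (10) by $\ell^C\gamma(\mathcal P)$. ∎

**Theorem 1** *For fixed $m\ge2$, the Gaussian problem satisfies $\mathbf E|P(A)|\le n^{3(m-1)/2}\ln^Cn$.*

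**Proof.** By Lemma 4, $\Psi(\delta)\ge\Psi(0)/2$ for some $\delta=\ell^{-C}$. On $\mathcal P(\delta)$ the solution $0$ is $\delta$-isolated. Hence (8) gives $\Psi(\delta)\le C(n^{3/2}/\delta)^d$. ∎

## 5 Rates in the scalar problem

In this section $J$ is a single matrix, and $\varepsilon\in(0,1/100)$ is fixed. For $1\le s\le n$ and $\kappa\ge2$, call $J\in K_b$ *$(s,\kappa)$-tame* if

- $|V(12\kappa\sqrt s)|\le C\kappa^4s$;
- every $S$ with $|S|\le s$ and $g(S)\le b_S+|S|\sqrt s$ has at least half of its vertices in $V(4\kappa\sqrt s)$.

**Lemma 5** *If $J$ is $(s,\kappa)$-tame with $\mu_b$-probability at least $1/2$, then*
$$\mu_b\big(g(S)\ge b_S+|S|\sqrt s\ \text{ whenever }|S|\le s\big)\ge\exp(-C\kappa^5s).\tag{11}$$
*If $|b_S|\le|S|\sqrt s$ for all $S$, and $J$ is regular with $\mu_b$-probability at least $1/2$, then*
$$\sum_{|S|\le s}\lambda_S(b)|S|\le\ell^6\sqrt s.\tag{12}$$

**Proof.** For a tame $J$, put $U=V(4\kappa\sqrt s)$ and add $4\sqrt s\,v_U$. By (5), the image belongs to the event in (11). No field decreases, and none grows by more than $8\sqrt s$. So the set $V(12\kappa\sqrt s)$ of the image contains $U$ and has at most $C\kappa^4s$ elements. Each image thus has at most $2^{C\kappa^4s}$ preimages. Together with (6), this gives (11).

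Under the second hypothesis, every regular $J\in K_b$ is $(s,\ell)$-tame. The first condition follows from (2). The second follows from $h_i\ge-\sqrt s$ and $h(S)\le(\ell+2)|S|\sqrt s$. Now (11) and (3) give (12). ∎

For $b=0$ we need to replace $\ell$ by $\nu$.

**Lemma 6** *For $n^\varepsilon\le s\le n$, the matrix $J$ is $(s,\nu)$-tame except with negligible $\mu_0$-probability.*

**Proof.** Let $\mathcal B$ be a permutation-invariant set of $r\times r$ weight matrices, and let $t=\ell^6\sqrt r$. First we prove
$$\mu_0\big(J\text{ is regular and }J_U\in\mathcal B\text{ for some }r\text{-set }U\subseteq V(t)\big)\le\ell^{Cr}\gamma(\mathcal B).\tag{13}$$
For $r\ge n/\ell^{20}$, the union bound $2^r\binom nr\gamma(\mathcal B)$ suffices.

Otherwise fix $U$. Condition on the weights outside $U$, and on the deviations of the weights $J_{ij}$, $i\in U$, $j\notin U$, from their means over $j$. What remains is $J_U$ and $(h_i)_{i\in U}$. Given $J_U$, these fields are independent Gaussians with variance $n-r$, whose means are the row sums of $J_U$.

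Suppose that the conditioning is compatible with some regular $J\in K_0$ such that $U\subseteq V(t)$. Let $J'$ be any compatible matrix with $\|J'_U\|\le\ell\sqrt r$ and $h'_i\in[2t,3t]$ on $U$. For $T\subseteq U$,
$$g'(T)-g(T)\ge(t-2\ell\sqrt r)|T|\ge0.$$
For a general $S$, the difference $g'(S)-g(S)$ is a convex combination of the differences for $S\cap U$ and $U\setminus S$. The second weight is $|S\setminus U|/(n-r)$. Hence $J'\in K_0$.

Put $a=(t/\sqrt{2\pi(n-r)})^r$. The matrices $J'$ have conditional probability at least $\frac12e^{-r}a$. The event that $J_U\in\mathcal B$ and $h_i\in[0,t]$ on $U$ has conditional probability at most $\gamma(\mathcal B)a$. Summing over $U$, we bound the left side of (13) by
$$2e^r\gamma(\mathcal B)\int\binom{|V(3t)|}{r}d\mu_0.$$
By (2) and the last statement of Lemma 1, $|V(3t)|\le C\ell^{14}r$ except with probability $n^{-r}$. This proves (13).

We apply (13) twice, recalling that $\ell^{Cr}=e^{C\nu r}$. First take $t'=\lceil C\nu^2s\rceil$ and $r=\lceil\nu^2t'\rceil$. On $K_0$, no subset of $V(12\nu\sqrt s)$ is $t'$-rich. A Gaussian $r$-set fails to be $t'$-rich with probability at most $e^{-c\nu^2r}$. This gives the first condition of tameness.

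Next take $\mathcal B=\{\|J_U\|>\nu\sqrt s\}$ and $s/\ell^2\le r\le s$. Smaller sets are covered by regularity. Except with negligible probability, we get $\|J_U\|\le\nu\sqrt s$ for all $U\subseteq V(\ell^4\sqrt s)$ with $|U|\le s$.

Now let $|S|\le s$ and $g(S)\le|S|\sqrt s$, and put $U=S\cap V(\ell^4\sqrt s)$. The fields are nonnegative and $h(S)\le2\ell|S|\sqrt s$, so $|S\setminus U|\le2|S|/\ell^3$. Consequently
$$J(S)\le J(U)+2\|J_S\|\sqrt{|S|\,|S\setminus U|}\le(\nu+1)|S|\sqrt s.$$
Thus $h(S)\le2\nu|S|\sqrt s$, which gives the second condition. ∎

Call a scale $s$ *active* if the rates $\lambda_S$ of the sets of scale $s$ sum to at least $1/s$.

**Lemma 7** *For $n^\varepsilon\le R\le n$, the interval $[Re^{-\nu^7},R]$ contains an active scale.*

**Proof.** By (4) and Lemma 1, $\sum\lambda_S|S|\ge c\sqrt n$. By (12), some scale $s\ge n/\ell^{14}$ is therefore active. It suffices to show that every active $s\ge n^\varepsilon$ is followed by an active scale in $[se^{-\nu^7},s/2]$.

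Put $t=4\nu\sqrt s$. Take the thresholds in (11), with $b=0$ and $\kappa=\nu$, for all scales $s'\ge s$. Combine them with weights $4t/s'^{3/2}$, and give the remaining weight to the zero threshold. Concavity yields
$$\mu_0\big(g(S)\ge2t\text{ whenever }|S|>s/2\big)\ge e^{-C\nu^6}.$$

Since $s$ is active, (3) shows that some set of scale $s$ has $g(S)\le|S|\sqrt s$, except with probability $e^{-\sqrt s/2}$. By Lemma 6, $|V(t)|\ge s/4$ except with negligible probability. By symmetry, each event
$$\mathcal E_i=\{J\in K_0:\ h_i\le t,\ g(S)\ge2t\text{ whenever }|S|>s/2\}$$
has $\mu_0$-probability at least $(s/n)e^{-C\nu^6}$.

Let $\beta_S=2tg_{v_i}(S)$ for $|S|\le s/2$, and $\beta_S=0$ otherwise. The translate $\mathcal E_i-2tv_i$ lies in $K_{-\beta}$. It misses $K_0$, because the field of $i$ becomes negative. By (6) and (3),
$$1+(s/n)e^{-C\nu^6}\le\exp\Big(2t\sum_{|S|\le s/2}\lambda_Sg_{v_i}(S)\Big).$$

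Take logarithms, sum over $i$ and use (5). We obtain
$$\sum_{|S|\le s/2}\lambda_S|S|\ge\sqrt s\,e^{-C\nu^6}.$$
By (12), sets of size at most $se^{-\nu^7}$ contribute less than half of this lower bound. So one of the remaining scales is active. ∎

## 6 Lower bound on the size of the Pareto set

We will show that one can steer a solution close to a prescribed point of the Pareto front, and that many efficient solutions lie around it.

Put $L=n^\varepsilon$. Fix a unit vector $\omega$ with all coordinates at least $1/(2\sqrt m)$. Let $Y_0$ and $Y_\perp=(Y_1,\dots,Y_d)$ be the coordinates of $H$ in an orthonormal basis starting with $\omega$. They correspond to independent Gaussian weight matrices $B^0,\dots,B^d$. In this section $g^l,h^l$ refer to $B^l$, and $V(t)$ refers to $B^0$.

Take an independent target $a\sim N(0,n^2I_d)$. For $\tau\in[0,L/\sqrt n]^d$, let $x_\tau$ maximize
$$G_\tau(x)=Y_0(x)-\sum_{l=1}^d\tau_l|Y_l(x)-a_l|.$$
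Let $\Pi$ be the law of the data switched at $x_\tau$. It is the original law conditioned on the event $x_\tau=0$, which has probability $2^{1-n}$.

Given $W=(B^1,\dots,B^d,a)$, this event means that $B^0\in K_b$, where
$$b_S=\sum_l\tau_l\big(|\zeta_l|-|\zeta_l-g^l(S)|\big),\qquad\zeta_l=Y_l(0)-a_l.$$
Call the data *typical* if all $B^l$ are regular and $|g^l(S)|\le2L^2\sqrt n\,|S|$ for all $S$ and $l\ge1$. Typical data satisfy $|b_S|\le L^4|S|$.

**Lemma 8** *Let $s\in[L^{10},n/\ell^{30}]$ be active. The following hold uniformly in $\tau$.*

*(i) Any event $\mathcal B$ determined by $W$ has $\Pi(\mathcal B)\le e^{L^3}\mathbf P(\mathcal B)^{1/2}$. The data are typical except with negligible $\Pi$-probability.*

*(ii) Let $Q$ be a set of at least $n/4$ vertices determined by $W$. The $\Pi$-probability that the data are typical and $|Q\cap V(64\ell\sqrt s)|<s/32$ is at most $e^{-cL^5}$.*

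*(iii) Except with negligible $\Pi$-probability, some $S$ with $s\ell^{-16}\le|S|\le s\ell^{16}$ satisfies $g^0(S)-b_S\le\ell^3\sqrt s$.*

**Proof.** (i) By (3) at the zero threshold, the density $2^{n-1}\gamma(K_b)$ of $W$ under $\Pi$ is at most $e^Z$, where
$$Z=\frac L{\sqrt n}\sum_{l\ge1}\sum_S\lambda_S|g^l(S)|.$$
By (12), $Z$ is a combination of absolute values of standard Gaussians with total weight at most $L\ell^8$. Jensen's inequality gives $\mathbf Ee^{2Z}\le e^{L^3}$. The Cauchy–Schwarz inequality gives the first claim. Applying it to the event $\max_{i,\,l\ge1}|h_i^l|>L^2\sqrt n$, and using Lemma 1, gives the second.

(ii) Consider the sets of scale $s$ with $|S\cap Q|\ge|S|/8$. They make up at least one eighth of the sets of each size, so their rates sum to at least $1/(8s)$. By (3), the $\Pi$-probability that all of them have $g^0(S)\ge b_S+s^{3/2}$ is at most
$$\mathbf Ee^{Z-\sqrt s/8}\le e^{-cL^5}.$$

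For typical data, a set violating this inequality has $h^0(S)\le(\ell+2)s^{3/2}$, and all fields are at least $-\sqrt s$. So at most $s/32$ of its vertices lie outside $V(64\ell\sqrt s)$. At least $s/16$ of its vertices lie in $Q$.

(iii) Put $t=64\ell\sqrt s$ and $r=\lfloor s/32\rfloor$. By (i) and (ii), the following holds for all $W$ outside a $\Pi$-negligible set. We have $|b_S|\le L^4|S|$, and with $\mu_b$-probability at least $1/2$ the matrix $B^0$ is regular with $|V(t)|\ge r$.

For such $B^0$, let $U$ be any subset of the first $r$ vertices of $V(t)$, and form $B^0-4tv_U$. The vertices of $U$ are exactly those whose new field is below $-2t$. So the map $(B^0,U)\mapsto B^0-4tv_U$ is injective. Its image lies in $K_{b-\beta}$ with $\beta_S=8t\min\{|S|,s\}$, and the factor (6) is $e^{-o(r)}$ or larger. Hence $\gamma(K_{b-\beta})\ge e^{cr}\gamma(K_b)$, and (3) gives
$$\sum_S\lambda_S(b)\min\{|S|,s\}\ge c\sqrt s/\ell.$$

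By (12), sizes below $s\ell^{-16}$ or above $s\ell^{16}$ contribute at most $C\sqrt s/\ell^2$. The rates of the remaining sets therefore sum to at least $c/(\ell\sqrt s)$. A further application of (3) bounds the conditional failure probability by $e^{-c\ell^2}$. ∎

**Lemma 9** *If all $\tau_l$ equal $L/\sqrt n$, then $\max_l|Y_l(x_\tau)-a_l|\le L^6\sqrt n$ with probability $1-o(1)$.*

**Proof.** Fix $l$. Keep the other coordinates of $\tau$ at $L/\sqrt n$, and raise $\tau_l$ from zero in steps of $\Delta=\ell^{12}/\sqrt n$. The absolute value of $\zeta=Y_l(x_\tau)-a_l$ does not increase. Initially $x_\tau$ is independent of $(B^l,a_l)$, so $|\zeta|\le\ell n$ except with negligible probability.

Call a step *successful* if it starts with $L^6\sqrt n\le|\zeta|\le2\ell n$ and multiplies $|\zeta|$ by at most $1-e^{-\nu^7}$. There are $\lfloor L/\ell^{12}\rfloor$ steps, and at most $n^{o(1)}$ of them can be successful.

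For $z\in[L^6\sqrt n,\ell n]$, let $\mathcal A$ be the event that a given step starts with $z\le\zeta<2z$. We show that, up to a negligible error,
$$\mathbf P(\mathcal A,\text{ the step is successful})\ge c\,\mathbf P(\mathcal A).\tag{14}$$
Negative $\zeta$ is symmetric. Summing (14) over dyadic intervals and over the steps then bounds the final probability of $|\zeta|\ge L^6\sqrt n$ by $n^{o(1)}/L$.

By Lemma 7, choose an active $s\in[Re^{-\nu^7},R]$ with $R=z^2/(n\ell^{32})$. It lies in the range of Lemma 8. Work under $\Pi$.

Let $\mathcal F$ be generated by $B^0-\tau_lB^l$ and the pairs $(B^{l'},a_{l'})$ with $l'\ge1$, $l'\ne l$. When $\zeta\ge0$, we have
$$g^0(T)-b_T=D_T+2\tau_l\,(g^l(T)-\zeta)_+,\tag{15}$$
where $D_T$ is $\mathcal F$-measurable. The event $x_\tau=0$ means that (15) is nonnegative for every $T$.

Let $S$ be the first set, in a fixed order, such that
$$s\ell^{-16}\le|S|\le s\ell^{16},\qquad D_S\le\ell^3\sqrt s,\qquad|g^0(S)-\tau_lg^l(S)|\le3L^4|S|.$$
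This choice is $\mathcal F$-measurable. By Lemma 8, $S$ exists on $\mathcal A$ except with negligible probability.

Put $w=\sqrt{e(S)}$. Then $\ell^2w\le z$ and $w\le n/\ell^7$. Under the original law conditioned on $\mathcal F$, the entries of $B^l$ are independent with variance $1/(1+\tau_l^2)$. The mean of $g^l(S)$ is at most $3\tau_lL^4|S|\le w$ in absolute value.

Let $v$ have entries $1/w^2$ on the edges of the cut $S$, and zero elsewhere. Then $0\le g_v(T)\le1$ for all $T$, and $g_v(S)=\langle\mathbf 1,v\rangle=1$. We use two translations of $(B^l,a_l)$ with $\mathcal F$ fixed. We may discard the negligible event $|a_l|>\ell n$.

First translate by $(-wv,w/2)$. This lowers $\zeta$ by $w$ and lowers none of the numbers (15). Where $g^l(S)>\ell^2w$, it multiplies the density by at least $e^{\ell^2/2}$. Hence $\Pi(\mathcal A,\ g^l(S)>\ell^2w)$ is negligible.

Next translate by $(tv,t/2)$ with $t\ge0$. This preserves $\zeta$ and again lowers none of the numbers (15). So $\mathcal A\cap\{x_\tau=0\}$ meets each line of this direction in an upper ray. The standard Gaussian coordinate along these lines is
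$$(1+o(1))\,\frac{g^l(S)-\mathbf E[g^l(S)\mid\mathcal F]}{w}+o(1).$$
Conditioned on an upper ray, it exceeds $4$ with probability at least $c$. In that case $g^l(S)\ge w$.

Thus $w\le g^l(S)\le\zeta$ on a fixed fraction of $\mathcal A$, up to a negligible error. By (15), the solution given by the cut $S$ then loses at most $\ell^3\sqrt s$ in $G_\tau$, and its $l$-th coordinate is closer to $a_l$ by at least $w$. Compare it with the maximizer after the step. This shows that $|\zeta|$ drops by at least
$$w-\ell^3\sqrt s/\Delta\ge\ell^{-9}\sqrt{sn}\ge2ze^{-\nu^7}.$$
This proves (14). ∎

**Theorem 2** *For fixed $m\ge2$ and $\eta>0$, the Gaussian problem has, with probability $1-o(1)$, at least $n^{3(m-1)/2-\eta}$ efficient solutions $x$ with $\sum_kH_k(x)\ge cn^{3/2}$.*

**Proof.** Take all $\tau_l=L/\sqrt n$ and switch at $x_\tau$. First we find a few vertices with small fields whose flips reach many positions. The doubling argument is familiar from random subset sums [16].

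Let $\mathbf h_i=(h^1_i,\dots,h^d_i)$. For a vertex set $I$ with $|I|\le2d\ell$, put
$$\Sigma(I)=\bigcup_{T\subseteq I}\Big(\sum_{i\in T}\mathbf h_i+[0,1]^d\Big).$$
Let $Q(I)$ be the set of $i\notin I$ such that $\operatorname{vol}\Sigma(I\cup\{i\})\ge\frac32\operatorname{vol}\Sigma(I)$.

Under the original law we may write $\mathbf h_i=\xi_0+\sqrt{n-2}\,\xi_i$ with independent standard Gaussian vectors $\xi_i$. Condition on $\xi_0$ and $(\xi_j)_{j\in I}$. For $i\notin I$, the expected volume of $\Sigma(I)\cap(\Sigma(I)+\mathbf h_i)$ is at most $n^{-d/2}(\operatorname{vol}\Sigma(I))^2$.

Suppose that $\operatorname{vol}\Sigma(I)\le n^{d/2}/4$. Then the vertices outside $I$ belong to $Q(I)$ independently, each with probability at least $1/2$. So $|Q(I)|\ge n/4$ except with probability $e^{-cn}$. By Lemma 8(i), this holds under $\Pi$ for all such $I$ simultaneously, except with negligible probability.

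Apply Lemma 8(ii) to these sets $Q(I)$, with an active $s\in[L^{10},L^{11}]$. There are only $e^{C\ell^2}$ of them, so a union bound applies. Adding one vertex at a time, we obtain $I\subseteq V(L^6)$ with $|I|\le2d\ell$ and $\operatorname{vol}\Sigma(I)>n^{d/2}/4$.

For $T\subseteq I$, the solution $y_T$ given by the cut $T$ satisfies
$$G_\tau(y_T)\ge\max G_\tau-L^7,\qquad Y_\perp(y_T)=Y_\perp(x_\tau)-\sum_{i\in T}\mathbf h_i+O(\ell^3).$$
Choose an efficient $z_T$ with $H(z_T)\ge H(y_T)$. Since the coordinates of $\omega$ are bounded below,
$$G_\tau(z_T)-G_\tau(y_T)\ge c\,|H(z_T)-H(y_T)|.$$
Hence $|H(z_T)-H(y_T)|\le CL^7$. Comparing volumes, there are at least $cn^{d/2}L^{-7d}$ distinct solutions $z_T$.

By Lemma 9, with probability $1-o(1)$ they all satisfy $|Y_\perp(z_T)-a|\le CL^6\sqrt n$. Since $\max G_\tau\ge M_\omega-CLn$, they also belong to
$$P_\omega=\{z\in P(A):\ |Y_\perp(z)|\le C\ell n,\ Y_0(z)\ge cn^{3/2}\}.$$

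The set $P_\omega$ does not depend on $a$. A given point is within $CL^6\sqrt n$ of $a$ with probability at most $C(L^6/\sqrt n)^d$. Averaging over $a$, we get $|P_\omega|\ge cn^dL^{-13d}$ with probability $1-o(1)$, uniformly in $\omega$.

Finally, take $c(\sqrt n/L)^d$ admissible directions at mutual distances at least $L/\sqrt n$. Their sets $P_\omega$ are disjoint. By Markov's inequality, with probability $1-o(1)$ at least half of them are large. Together they contain at least $cn^{3d/2}L^{-14d}$ solutions of the required kind. It remains to choose $\varepsilon$ small. ∎

## 7 Bounds on stability radius

Given $p\in[1,\infty]$, we set
$$\theta(p)=\max\Big\{1-\frac1p,\ \frac32-\frac2p\Big\},\qquad\chi_m(p)=\frac{3(m-1)}2+\theta(p).$$

**Theorem 3** *For fixed $m\ge2$ and any $p,q\in[1,\infty]$, the Gaussian problem satisfies*
$$\mathbf P(\rho_m(p,q)\le t)\le t\,n^{\chi_m(p)}\ln^Cn\quad\text{for all }t>0,$$
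$$\liminf_{t\downarrow0}\ \frac{\mathbf P(\rho_m(p,q)\le t)}t\ge n^{\chi_m(p)-o(1)}.$$

**Proof.** First we prove the upper bound. It suffices to treat the event $\rho_m(p,q)<t$. Put $u=tn^{\theta(p)}$. We may assume $u\le n^{-3/2}/2$, since otherwise the bound exceeds one.

On this event some inefficient $x$ becomes efficient under a perturbation of norm less than $t$. Switch at $x$. By (1), for each $S$ there is a $k$ with
$$g^k(S)\ge\begin{cases}-t(2n|S|)^{1-1/p}\ge-2u\sqrt{|S|}&\text{if }n\notin S,\\-tn^{2-2/p}\ge-u\sqrt n&\text{if }n\in S.\end{cases}$$

Let $v$ equal $2u\sqrt n\,v_n$ in every criterion. By (5), the switched data lie in $(\mathcal P(-2u)-v)\setminus\mathcal P$ almost surely. Also $\mathcal P\subseteq\mathcal P(-2u)-v$.

Put $R=\sum_k\|J^k\|$. We have $|h^k_i|\le\sqrt n\|J^k\|$ and $\frac1n\sum_i|h^k_i|\le\|J^k\|$. A change of variables and the permutation symmetry of $\mathcal P(-2u)$ give
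$$\gamma(\mathcal P(-2u)-v)-\gamma(\mathcal P(-2u))\le\int_{\mathcal P(-2u)}\frac{2uR}{\sqrt n}e^{2uR}\,d\gamma\le Cu\,\gamma(\mathcal P(-2u)).$$
The last step uses the tail bound for $R$ and $\gamma(\mathcal P)\ge2^{1-n}$. By Lemma 4, the expected number of such solutions $x$ is at most $\ell^Cu\Psi(0)$. Theorem 1 completes the upper bound.

Now we prove the lower bound. Up to pieces of lower dimension, the boundary of $\mathcal P$ consists of flat pieces $F_{S,k}$. On $F_{S,k}$ we have $g^k(S)=0$ and $g^{k'}(S)<0$ for $k'\ne k$. Let $\gamma^+$ denote surface measure weighted by the Gaussian density, and put
$$\alpha_S=\frac{2^{n-1}}{\sqrt{e(S)}}\sum_k\gamma^+(F_{S,k}).$$

Undoing the switching at $x$ turns $F_{S,k}$ into a piece of a hyperplane $H_k(x)=H_k(y)$. Its normal determines the pair $\{x,y\}$. Indeed, the support of the normal gives the cut, and its entries give the products $\sigma_i\sigma_j$ across the cut, up to a common sign. Since $m\ge2$, the pieces for $(x,y)$ and $(y,x)$ are disjoint. So no two pieces overlap in positive surface measure.

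Consider data near a generic point of such a piece, with
$$0<H_k(y)-H_k(x)<t\|\tilde x-\tilde y\|_1^{1-1/p}$$
and $t$ small. Then $x$ is inefficient, and the equality case of (1) makes it efficient by a perturbation of $A_k$ of norm less than $t$.

At least half of all $x$ have $\|x\|_1\ge n/4$. For these $x$,
$$\|\tilde x-\tilde y\|_1=\|x\|_1^2+\|y\|_1^2-2(x^Ty)^2\ge cn|S|.$$
Adding the measures of these thin layers gives
$$\liminf_{t\downarrow0}\frac{\mathbf P(\rho_m(p,q)\le t)}t\ge c\sum_S\alpha_S(n|S|)^{1-1/p}.\tag{16}$$
We estimate this sum in two ways.

The divergence theorem for the constant field $(\mathbf 1,\dots,\mathbf 1)$ gives
$$\sum_S\alpha_Se(S)=2\,\mathbf E\sum_{x\in P(A)}\sum_kH_k(x).$$
By Harris's inequality, the solutions with $\sum_kH_k(x)<0$ contribute at least $-Cn\Psi(0)$. By Theorems 1 and 2, the right side is therefore at least $n^{3m/2-o(1)}$. Since $(n|S|)^{1-1/p}\ge n^{-2/p}e(S)$, the sum in (16) is at least $n^{3m/2-2/p-o(1)}$.

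For the second estimate, let $L=n^\varepsilon$ and take $\delta=\ell^{-C}$ from the proof of Theorem 1. The set $\mathcal P(\delta)$ carries at least half of the measure of $\mathcal P$. By (8) and Theorem 2, the solution $0$ is $L$-isolated on only a fraction $o(1)$ of $\mathcal P$. By Harris's inequality, some field is below $-\ell\sqrt n$ on only a negligible fraction.

So on at least a quarter of $\mathcal P$ three conditions hold: the data lie in $\mathcal P(\delta)$, all fields are at least $-\ell\sqrt n$, and some set $T$ has $\max_kg^k(T)<L$.

Choose $i\in T$ and subtract $tv_i$ from every $J^k$, with $t$ growing from $0$ to $2L$. By (5), the data leave $\mathcal P$, almost surely through a piece $F_{S,k}$. Since no cut drops by more than $2L$, this piece has $\delta\sqrt{|S|}\le2L$, and so $|S|\le L^3$. By (6), the density at the exit point is at least half of the initial density. Integrating along these segments, we get
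$$\frac14\Psi(0)\le4L\sum_i\sum_{|S|\le L^3}\alpha_S\,g_{v_i}(S)\le8L^4\sum_S\alpha_S.$$

Since $\varepsilon$ is arbitrary, Theorem 2 gives $\sum_S\alpha_S\ge n^{3d/2-o(1)}$. Thus the sum in (16) is also at least $n^{3d/2+1-1/p-o(1)}$. The larger of the two estimates is $n^{\chi_m(p)-o(1)}$. ∎

Theorems 1–3 and Markov's inequality give the following statement.

**Corollary 1** *For fixed $m\ge2$, the Gaussian problem has $\mathbf E|P(A)|=n^{3(m-1)/2+o(1)}$, and $\ln|P(A)|/\ln n\to3(m-1)/2$ in probability. With probability $1-o(1)$, its stability radius satisfies $\rho_m(p,q)\ge n^{-\chi_m(p)}\ln^{-C}n$.*

For example, two criteria give $n^{3/2+o(1)}$ efficient solutions. With probability $1-o(1)$, no errors below $n^{-3}\ln^{-C}n$ in the entries of $A$ create a new one.

The next corollary concerns the attainability of the bound $\rho_m(p,q)\le n^{2/p}m^{1/q}\rho_m(\infty,\infty)$ of [1]. Call $\lim_{n\to\infty}\log_n\sup_{t>0}\mathbf P(\xi\le t)/t$ the *tail exponent* of a random variable $\xi=\xi_n$.

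**Corollary 2** *For the Gaussian problem with fixed $m\ge2$, the tail exponent of $\rho_m(p,q)$ is $\chi_m(p)$, and that of $n^{2/p}m^{1/q}\rho_m(\infty,\infty)$ is $3m/2-2/p$. They coincide if and only if $p\ge2$.*

The sharpness in Theorem 3 concerns the tail at zero. We have not proved the complementary statement that $\rho_m(p,q)\le n^{-\chi_m(p)+o(1)}$ with probability tending to one.
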